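# On the Optimal Sample Exponents for PAC Learning Halfspaces under Anti-concentration in the Local Privacy Model with Public Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the private and public sample sizes must scale with the error $\alpha$ when halfspaces are learned under non-interactive local differential privacy (NLDP) with public unlabeled data. Su, Xu and Wang studied this task for isotropic marginals that are both anti-concentrated and anti-anti-concentrated. We take the two conditions separately. Under 1-dimensional anti-concentration, the optimal private and public sample sizes are $\alpha^{-5}$ and $\alpha^{-4}$, up to $\alpha^{o(1)}$ and polynomial factors in the dimension. Under 2-dimensional anti-concentration they are $\alpha^{-4}$ and $\alpha^{-3}$. The public exponents are sharp thresholds: any smaller exponent forces $\exp(\alpha^{-\Omega(1)})$ private examples. With $r$ rounds, the first pair becomes exactly $\alpha^{-2-3/r}$ and $\alpha^{-1-3/r}$. Under anti-anti-concentration alone, no polynomial sample sizes suffice. All lower bounds allow the randomizers to depend on the public data.

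## 1 Introduction

Classifiers are often trained on records that their owners do not want to reveal. Differential privacy (DP) [1] makes this concern precise. In its *central* model a trusted server sees the records. In its *local* model (LDP) [2], every user randomizes her record before releasing it. The simplest local protocols to deploy use one round of messages and are called non-interactive (NLDP).

One round is a severe restriction for PAC learning. Halfspaces need exponentially many users [3], even with a large margin [4]. Daniely and Feldman [3] showed that public unlabeled data removes this obstacle in the large margin setting. Su, Xu and Wang [5] replaced the margin by conditions on the marginal (see Section 3) and stated the following.

**Theorem 1 (as stated in [5]).** *Suppose the marginal is isotropic, bounded, anti-concentrated (2-dim) and anti-anti-concentrated, with constant parameters. Then there is an NLDP learner with error $\alpha$ that uses $O(d/\alpha^4)$ public unlabeled examples and $\tilde O(d\,\mathrm{Poly}(1/\epsilon,\log(1/\delta)))$ private examples.*

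The private bound must in fact depend on $\alpha$ (Remark 2). Two questions remain. Which of the two conditions makes learning possible? And how far can the exponents of $1/\alpha$ be lowered under that condition? Our contributions are as follows.

1. Under 1-dim anti-concentration, we show that about $\alpha^{-5}$ private examples are necessary even if the marginal is known. Moreover, about $\alpha^{-4}$ public examples are necessary unless the number of private examples is $\exp(\alpha^{-\Omega(1)})$. Under 2-dim anti-concentration the exponents are $4$ and $3$. The bounds extend to any constant number of rounds.

2. Under anti-anti-concentration alone, we show that a constant-round learner with error $1/d$ and polynomially many public examples needs $\exp(d^{\Omega(1)})$ private examples.

3. We give an algorithm that attains all four one-round exponents. In the 1-dim case it attains the optimal exponents for every constant number of rounds.

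The proofs of the lemmas and the analysis of the algorithm are in the Appendix.

## 2 Related Work

| Source | Assumption | Rounds | Private data | Public data | Type |
|---|---|---|---|---|---|
| [3] | Margin $\gamma$ | 1 | $\mathrm{Poly}(\frac1{\alpha\gamma})$ | $\mathrm{Poly}(\frac1{\alpha\gamma})$ | Upper |
| [4] | Margin $\gamma$ | 1 | $\exp(\gamma^{-\Omega(1)})$ | None | Lower |
| [5] | 2-dim AC, AAC, bounded | 1 | See Remark 2 | $\alpha^{-4}$ | Upper |
| **This paper** | 1-dim AC | 1 | $\alpha^{-5}$ | $\alpha^{-4}$ | Tight |
| **This paper** | 2-dim AC | 1 | $\alpha^{-4}$ | $\alpha^{-3}$ | Tight |
| **This paper** | 1-dim AC | $r$ | $\alpha^{-2-3/r}$ | $\alpha^{-1-3/r}$ | Tight |
| **This paper** | AAC | $r$ | $\exp(d^{\Omega(1)})$ | Any polynomial | Lower |

*Table 1: Sample complexities, omitting $\mathrm{Poly}(d,1/\epsilon)$ and $\alpha^{o(1)}$ factors. AC is anti-concentration and AAC is anti-anti-concentration.*

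The closest lower bounds do not cover our model. The bound of [4] allows no public data. The bound of [3] requires all label-dependent queries to be fixed before anything about the marginal is seen. Neither concerns anti-concentrated marginals. Edmonds, Nikolov and Pitassi [6] characterize agnostic NLDP learning without public data. In the central model, $\tilde O(d/\alpha)$ public examples suffice for every marginal [7].

We use several known ideas. A key that is learned one round too late appears in the masked parity problem of [2]. Matching moments along a hidden direction is used in [8, 4], and lifting a polynomial threshold function to a halfspace is used in [9]. Our divergence calculation follows [10, 6]. The algorithm combines Chow-parameter matching (see [11]) with localization and rescaling (see [12, 13]).

The new ingredient is a hard family built on the classical alternating sum over permutations. In this family the margin and the trace left in the public data have nearly the same size, and this is what gives exact exponents.

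## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $f_w(x)=\mathrm{sign}\langle w,x\rangle$ with $\mathrm{sign}(0)=1$. A distribution is *isotropic* if it has mean zero and identity covariance.

### 3.1 PAC Learning Halfspaces

A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *realizable* if $y=f_{w^*}(x)$ almost surely for some unit vector $w^*$. The error of $w$ is $\Pr[f_w(x)\ne y]$. The following conditions are those used in [5], following [14, 15].

**Definition 1.** Let $U\ge1$ and $j\in\{1,2\}$. The class $\mathrm{AC}_j(U)$ consists of the realizable distributions whose marginal is isotropic and has density at most $U$ in every $j$-dimensional orthogonal projection. The class $\mathrm{AAC}(U)$ consists of those whose marginal is isotropic and has density at least $1/U$ on the unit disc in every 2-dimensional orthogonal projection.

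We impose no norm bound, since isotropy and $\|x\|=O(1)$ together force $d=O(1)$. Remark 3 treats $\|x\|=O(\sqrt d)$.

### 3.2 Differential Privacy

**Definition 2.** A randomizer $\mathcal R$ is $(\epsilon,\delta)$-LDP if $\Pr[\mathcal R(z)\in E]\le e^\epsilon\Pr[\mathcal R(z')\in E]+\delta$ for all inputs $z,z'$ and events $E$.

**Our Model.** The server has $m$ independent unlabeled examples, and each of $n$ users has one independent labeled example. In each of $r$ rounds, the server assigns $(\epsilon,\delta)$-LDP randomizers to some users who have not yet spoken. Its choices may depend on the public data, its own randomness and all earlier rounds. NLDP is the case $r=1$.

**Definition 3.** Such a protocol is an *$r$-round $\alpha$-learner* for a class if, on every distribution in the class, it outputs a hypothesis of error at most $\alpha$ with probability at least $2/3$.

Throughout, $r$ is a constant, $0<\epsilon\le1$ and $\delta\le1/(100n)$. Our lower bounds allow arbitrary hypotheses, while our algorithm outputs a halfspace.

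## 4 Lower Bounds via Hidden Permutations

Put $\nu_1=3$ and $\nu_2=2$, that is, $\nu_j=1+2/j$.

**Theorem 2.** *There is an absolute constant $U_0$ with the following property. For all $j\in\{1,2\}$, $r\ge1$ and $\zeta>0$ there is $c>0$ such that, for every sufficiently small $\alpha$ and some $d\le\alpha^{-\zeta}$, every $r$-round $\alpha$-learner for $\mathrm{AC}_j(U_0)$ in $\mathbb R^d$ satisfies both of the following.*

1. *Either $m\ge\alpha^{-(1+\nu_j/r)+\zeta}$ or $n\ge\exp(\alpha^{-c})$.*
2. *$n\ge\epsilon^{-2}\alpha^{-(2+\nu_j/r)+\zeta}$, even if the learner is given the marginal.*

**Theorem 3.** *For all $r,C\ge1$ there is $c>0$ such that, for all large $d$, every $r$-round $(1/d)$-learner for $\mathrm{AAC}(70)$ in $\mathbb R^d$ with $m\le d^C$ has $n\ge\exp(d^c)$.*

**Remark 1.** Since $d\le\alpha^{-\zeta}$ and $\zeta$ is arbitrary, no $\mathrm{Poly}(d)$ factor can compensate for a smaller exponent in Theorem 2.

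**Remark 2.** The uniform distribution on a disc of radius 2 meets all the assumptions of Theorem 1, and its unlabeled examples say nothing about $w^*$. Two halfspaces at angle $3\pi\alpha$ disagree on mass $3\alpha$, so $n=\Omega(1/\alpha)$ even without privacy. The argument in [5] treats a fixed classifier of error $3/16$ as a Massart oracle, but such a classifier flips some labels with probability one. We do not use Theorem 1.

The idea for one round is as follows. An example contains an integer matrix $X$ with entries of size at most $N$, and a secret key $v$ defines $z=Xv\in\mathbb Z^\ell$. Two targets differ only when $z$ is a permutation of $(0,\dots,\ell-1)$. There, one outputs the sign of the permutation and the other its negative.

Let $k=\binom\ell2$. The sign of a permutation is the sign of the Vandermonde polynomial, which has degree $k$, so both targets have margin about $N^{-k}$. The alternating sum over permutations also annihilates all polynomials of degree below $k$. As a result, a perturbation of the marginal of size $N^{-k}$ can cancel a very large number of further moments. Public data then needs $N^{2k}$ examples to notice the key, and private queries chosen without the key cannot separate the targets. Yet the targets disagree on mass $N^{-O(\ell)}$, and $\ell=o(k)$.

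### 4.1 Proof of Theorem 2

Fix $\ell\ge6$, let $N$ be a large integer, and put
$$k=\tbinom\ell2,\qquad t=\lfloor N^{1/(r\ell^3)}\rfloor,\qquad \gamma=N^{-r(k+3\ell)}.$$
Asymptotic notation refers to $N\to\infty$ with $r,\ell$ fixed. We need two lemmas. The first supplies the hard family, and the second shows that it cannot be learned.

**Lemma 4.** *There are a finite set $\Omega$ with uniform distribution $\mu$ and a map $\Phi$ from $\Omega$ to the unit ball of $\mathbb R^N$ with the following property. To every key $v=(v_1,\dots,v_r)\in(\{0,1\}^{8t})^r$ and bit $b\in\{\pm1\}$ one can assign a function $F=F_{v,b}:\Omega\to\{\pm1\}$ and distributions $P,P^{(1)},\dots,P^{(r)}$ on $\Omega\times\{\pm1\}$ such that:*

*(a) Under $P$ we have $y=F(\omega)$, and $\omega$ has density in $[1-N^{-k},1+N^{-k}]$ with respect to $\mu$.*

*(b) Some unit vector $w$ satisfies $F(\omega)\langle w,\Phi(\omega)\rangle\ge4\sqrt N\gamma$ for all $\omega$.*

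*(c) If no $v_i$ is zero, then $\mu(F_{v,1}\ne F_{v,-1})>4N^{-2\ell r}$.*

*(d) $P^{(i)}$ depends only on $v_1,\dots,v_i$, and $P^{(1)}$ has marginal $\mu$. If $b$, the other keys and a function $|\varphi|\le1$ are fixed and $v_i$ is uniform, then*
$$\mathbb E_{v_i}\big(\mathbb E_P\varphi-\mathbb E_{P^{(i)}}\varphi\big)^2=O(e^{-t/8}).$$

Let $P^\circ$ be the law of $(\omega,F(\omega))$ for $\omega\sim\mu$. The *$\rho$-dilution* of a distribution draws from it with probability $\rho$, and otherwise returns a dummy symbol $\bot$.

**Lemma 5.** *Let $(v,b)$ be uniform and $\rho\in(0,1]$. Run an $r$-round protocol in one of two cases:*

*(A) the data come from the $\rho$-dilution of $P$, with $m\le N^{2k-1}/\rho$ and $n\le e^{t/20}$;*

*(B) the data come from the $\rho$-dilution of $P^\circ$, with $m$ arbitrary and $n\epsilon^2\le N^{2k-1}/\rho^2$.*

*For large $N$, the probability that it outputs a possibly randomized classifier of error at most $N^{-2\ell r}$ under $P$ (respectively $P^\circ$) is at most $0.6$.*

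**Proof of Theorem 2.** Set $d=N+1$ and $\rho=\gamma^{2/\nu_j}$, so that $\gamma\rho^{-1/2}=\rho^{1/j}$.

*Embedding.* Map $(\omega,y)$ to the example
$$x=\tau\big((0,\rho^{-1/2}\Phi(\omega))+\xi\big)\quad\text{with label }\tau y,$$
where $\tau$ is a uniform sign and $\xi$ is uniform on $[-\rho^{1/j},\rho^{1/j}]^d$. Map $\bot$ to a point with independent coordinates, where $x_0$ is uniform on $[-2,-1]\cup[1,2]$ and the others are uniform on $[-1,1]$. Label this point $\mathrm{sign}(x_0)$. The embedding does not use $(v,b)$.

The vector $(2\sqrt N,w)$, with $w$ from Lemma 4(b), realizes all these labels. On the first kind of example the signal is at least $4\sqrt N\rho^{1/j}$, while $\xi$ contributes at most $3\sqrt N\rho^{1/j}$. On the second kind, $x_0$ contributes at least $2\sqrt N$ in absolute value and the rest at most $\sqrt N$.

*Anti-concentration.* If a vector has independent coordinates with densities at most $K$, then each of its $j$-dimensional projections has density at most $(C_0K)^j$, where $C_0$ is absolute [16]. Conditionally on $(\omega,\tau)$, the first kind of example therefore has projected density at most $C_0^j/\rho$. It has weight $\rho$. So the mixture has projected densities at most $2C_0^j$.

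*Isotropy.* The mean is zero by symmetry. Let $\Sigma_0$ be the covariance when $\omega\sim\mu$. It does not depend on $(v,b)$, and $I/4\preceq\Sigma_0\preceq4I$. Compose the embedding with $\Sigma_0^{-1/2}$. This preserves realizability and increases the density bound by a factor of at most $2^j$. In case (B) the marginal is now isotropic and independent of $(v,b)$.

In case (A), let $\Sigma$ be the resulting covariance. Each entry of $\Sigma-I$ equals $\mathbb E_P\varphi-\mathbb E_{P^{(1)}}\varphi$ for a key-independent function $\varphi(\omega)=\rho\,\mathbb E[x_ax_{a'}\mid\omega]=O(N)$. By Lemma 4(d),
$$\theta:=\min\{1,2\|\Sigma-I\|\}\quad\text{satisfies}\quad\mathbb E\theta\le N^{O(1)}e^{-t/16}.$$
If $\theta>0$, mix in with weight $\theta$ a centered Gaussian of covariance $I+\frac{1-\theta}{\theta}(I-\Sigma)$, labeled by the target. This covariance lies between $I/2$ and $3I/2$, and the mixture is exactly isotropic. In both cases we obtain a member of $\mathrm{AC}_j(U_0)$ for an absolute $U_0$. In case (B), put $\theta=0$.

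*Reduction.* Suppose that $2\alpha\le\rho N^{-2\ell r}$ and that some $\alpha$-learner has $(n,m)$ in the range of (A) or (B). Run it on the embedded diluted data. The server embeds the public data and each user embeds her own example, which preserves privacy.

Omitting the Gaussian changes the input with probability at most $(n+m)\mathbb E\theta=o(1)$, and $\theta\le1/2$ with probability $1-o(1)$. So with probability $2/3-o(1)$ the output $f$ has error at most $2\alpha/\rho\le N^{-2\ell r}$ on examples of the first kind. The randomized classifier $\omega\mapsto\tau f(x)$ then contradicts Lemma 5.

*Parameters.* Write $\rho=N^{-A}$ with $A=2r(k+3\ell)/\nu_j$, and choose $N=\lfloor(2\alpha)^{-1/(A+2\ell r)}\rfloor$. We have shown that $n\epsilon^2>N^{2k-1+2A}$, and that either $m>N^{2k-1+A}$ or $n>e^{t/20}$. As $\ell\to\infty$,
$$\frac{2k-1+A}{A+2\ell r}\to1+\frac{\nu_j}r,\qquad\frac{2k-1+2A}{A+2\ell r}\to2+\frac{\nu_j}r,\qquad\frac1{A+2\ell r}\to0.$$
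Fix $\ell$ large in terms of $r$ and $\zeta$. Then $d\le\alpha^{-\zeta}$ and $t/20\ge\alpha^{-c}$ for some $c>0$ and all small $\alpha$. ∎

### 4.2 Proof of Theorem 3

Choose $\ell\ge6$ with $2k-1>2\ell rC$. Put $N=\lfloor(d/4)^{1/(2\ell r)}\rfloor$ and $\rho=1/2$, so that $d^C\le N^{2k-1}$ for large $d$. Pad $\Phi$ and $w$ with zeros to length $d-1$. Map $(\omega,y)$ to $(\tau(0,\Phi(\omega)),\tau y)$, and map $\bot$ to a standard Gaussian labeled $\mathrm{sign}(x_0)$.

The target $(1,e^{-t}w)$ gives the correct label on the first kind of example. It changes a label of the second kind with probability at most $e^{-t}$. So if $n\le e^{t/20}$, relabeling by this target changes the input with probability $o(1)$.

Now apply the isotropy step above, with $I/2\preceq\Sigma_0\preceq I$. At least half of the resulting marginal consists of centered Gaussians with covariance between $I/2$ and $2I$. Its 2-dimensional projections thus have density at least $1/(8\pi e)>1/70$ on the unit disc. Since $2/d\le\rho N^{-2\ell r}$, the reduction to case (A) gives $n>e^{t/20}=\exp(d^{\Omega(1)})$. ∎

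## 5 Matching Algorithm via Chow Parameters

The algorithm has two parts.

(1) In the first round, users privately estimate a truncated version of the Chow vector $\mathbb E[yx]$. The server keeps the halfspaces whose Chow vector on the public data is close to this estimate.

(2) Each later round does the same for the residual of a central candidate, after rescaling space to fit the remaining candidates.

**Algorithm 1** (parameter $\lambda\in(0,1]$). Split the users and the public data into $r$ equal groups. Let $W_0$ be the unit sphere and $Z_0=\mathbb R^d$. Put $H_1\equiv0$, $A_1=I$, $R_1=\sqrt{8d/\alpha}$ and $\Delta_i=\lambda^i\sqrt\alpha$. For $i=1,\dots,r$:

1. Let $Z_i=\{x\in Z_{i-1}:\|A_i^\top x\|\le R_i\}$, $G_i(x)=A_i^\top x\,\mathbf 1_{Z_i}(x)$ and $\psi_{i,w}=(f_w-H_i)G_i$.
2. Each user in group $i$ sends $(y-H_i(x))G_i(x)$, with independent Laplace noise of scale $4\sqrt dR_i/\epsilon$ added to each coordinate. Let $u_i$ be the average message.
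3. Let $W_i=\{w\in W_{i-1}:\|\hat{\mathbb E}\psi_{i,w}-u_i\|\le2\Delta_i\}$, where $\hat{\mathbb E}$ averages over public group $i$. If $W_i$ is empty, stop with an arbitrary output.
4. Let $\mathcal B$ be the unit ball. Using John's theorem in the affine hull of $W_i$, choose $z$ and $A_{i+1}$ with $z+A_{i+1}\mathcal B\subseteq\overline{\mathrm{conv}}\,W_i\subseteq z+dA_{i+1}\mathcal B$. Set $H_{i+1}=f_z$ and $R_{i+1}=96rd^2\Delta_i/\alpha$.

Return any $w\in W_r$.

**Theorem 6.** *Let $j=1$ and $r\ge1$, or let $j=2$ and $r=1$. For a suitable $\lambda$, Algorithm 1 is an $r$-round $(\epsilon,0)$-LDP $\alpha$-learner for $\mathrm{AC}_j(U)$ with*
$$n=\frac{\mathrm{Poly}(d,U)}{\epsilon^2\alpha^{2+\nu_j/r}},\qquad m=\frac{\mathrm{Poly}(d,U)\log(2/\alpha)}{\alpha^{1+\nu_j/r}}.$$

By Theorem 2, both exponents are optimal. We make no claim about running time.

**Remark 3.** If we also require $\|x\|=O(\sqrt d)$, the optimal one-round private exponent is $2+2/j$. For the upper bound, take $R_1=O(\sqrt d)$. For the lower bound, use case (B) in Section 4.1 with $\rho=\gamma^j$, and delete the factor $\rho^{-1/2}$ from the embedding.

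## 6 Conclusion

We separated the roles of the two distributional conditions used for NLDP learning of halfspaces with public unlabeled data. Anti-concentration alone permits polynomial sample sizes, and we found their exact exponents in $1/\alpha$. Anti-anti-concentration alone does not. We have not determined the optimal dependence on $d$, the public exponent for bounded marginals, or the exponents for $\mathrm{AC}_2$ with more than one round.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 4

Put $M=8t$, $\eta=N^{-k}$ and $L=\lfloor N/4\rfloor$. For $y=\pm1$ let $I_y=y\cdot\{\ell,\dots,\ell+L\}$. Write $\nabla g(z)=g(z+1)-g(z)$.

**Step 1: extrapolation.** We claim that for $0\le a<\ell$ there is a function $\kappa_a^y$ supported on $I_y$ such that
$$\sum_z\kappa_a^y(z)q(z)=\nabla^aq(0)\ \text{ for all polynomials $q$ of degree below }t,\qquad\|\kappa^y_a\|_\infty=O\big((t^2/N)^{a+1}\big).$$

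Let $\beta=2t^2/L=o(1)$, and let $q_*$ be the maximum of $|q|$ on the real interval spanned by $I_y$. Markov's inequality for polynomials gives $|q^{(i)}|\le\beta^iq_*$ on this interval. Hence $|q|\ge q_*/2$ on a subinterval of length $1/(2\beta)$, and so $q_*\le8\beta\sum_{I_y}|q|$.

Taylor expansion at $y\ell$ gives $|q^{(a)}|\le\beta^ae^{2\ell\beta}q_*$ on $[0,\ell]$. Since $\nabla^aq(0)$ is a value of $q^{(a)}$ on $[0,a]$, we get $|\nabla^aq(0)|\le16\beta^{a+1}\sum_{I_y}|q|$. The Hahn–Banach theorem in $\ell_1(I_y)$ proves the claim.

**Step 2: the determinant.** For $0\le a<\ell$ let $e_a^y=\sum_{i\le a}\binom ai\kappa_i^y$. Newton's formula gives $\sum_ze_a^y(z)q(z)=q(a)$ whenever $\deg q<t$.

Let $S\subset\mathbb Z^\ell$ be the set of permutations of $(0,\dots,\ell-1)$. For $s\in S$ define
$$E_s^y(z)=\prod_{i=1}^\ell e^y_{s_i}(z_i),\qquad h_s^y(z)=\mathbf 1\{z=s\}-E_s^y(z).$$
The matrix $\big(\binom ai\big)$ is unitriangular, so
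$$\sum_{s\in S}\mathrm{sgn}(s)E_s^y(z)=\det[e_a^y(z_i)]=\det[\kappa_a^y(z_i)]=O\big((t^2/N)^{k+\ell}\big).$$
As $t^{2(k+\ell)}\le N$, for large $N$ we have
$$\Big|\sum_s\mathrm{sgn}(s)E_s^y\Big|\le\eta/2,\qquad\sum_s|E_s^y|\le1,\qquad|e_a^y|\le1.\tag{1}$$
Each $E_s^y$ is supported on $I_y^\ell$, which is disjoint from $S$. Hence $|h_s^y|\le1$.

**Step 3: hiding.** Let $X$ be uniform on $\{-N,\dots,N\}^{\ell\times M}$, let $u$ be uniform on $\{0,1\}^M$, and let $h=h_s^y$. We claim that every $|\varphi|\le1$ satisfies
$$\mathbb E_u\big(\mathbb E_X\varphi(X)h(Xu)\big)^2=O(e^{-t/8}).\tag{2}$$

The function $g=\mathbf 1_{\{a\}}-e_a^y$ is bounded by 1, is supported on at most $N/2$ consecutive integers, and annihilates polynomials of degree below $t$. Taking partial sums keeps the support in this interval and lowers the number of vanishing moments by one. Doing so $t$ times gives $g=\nabla^tg_0$ with $\|g_0\|_\infty\le(N/2)^t$.

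Applying $\nabla$ and averaging over a uniform shift in $\{-N,\dots,N\}$ multiplies the sup norm by at most $1/N$, by telescoping. These operations commute. So the average of $g$ over a sum of $t$ independent shifts is everywhere at most $2^{-t}$ in absolute value.

Now $h$ telescopes into $\ell$ products of univariate functions bounded by 1, and each product has a factor of the form $g$. Suppose there are $t$ positions where $u$ is 1 and $u'$ is 0. Averaging first over those columns of $X$ shows that
$$K(u,u'):=\mathbb E_Xh(Xu)h(Xu')\quad\text{satisfies}\quad|K(u,u')|\le\ell2^{-t}.$$
For independent $u,u'$, the number of such positions is $\mathrm{Bin}(8t,1/4)$. By Hoeffding's inequality it is below $t$ with probability at most $e^{-t/4}$. Hence $\mathbb EK^2=O(e^{-t/4})$.

Let $J(u)=\mathbb E_X\varphi(X)h(Xu)$. Two applications of Cauchy–Schwarz give
$$\mathbb EJ^2=\mathbb E_X\big[\varphi(X)\,\mathbb E_uJ(u)h(Xu)\big]\le\big(\mathbb EJ(u)J(u')K(u,u')\big)^{1/2}\le(\mathbb EJ^2)^{1/2}(\mathbb EK^2)^{1/4}.$$
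This proves (2).

**Step 4: the targets, and parts (b) and (c).** An element of $\Omega$ consists of $r$ blocks $(X_i,\sigma_i)$, where $X_i$ is a matrix as in Step 3 and $\sigma_i=\pm1$. Let $z^i=X_iv_i$ and $\chi(z)=\mathrm{sign}(1+2\sum_az_a)$. Define $F=F_1$ by
$$F_{r+1}=b,\qquad F_i=\begin{cases}\sigma_i\,\mathrm{sgn}(z^i)F_{i+1}&\text{if }z^i\in S,\\ \chi(z^i)&\text{otherwise.}\end{cases}$$

If all $z^i$ lie in $S$, then changing $b$ changes $F$. For $v_i\ne0$, the coordinates of $z^i$ are independent, symmetric and unimodal on $[-MN,MN]$, with atoms at most $1/(2N+1)$. At least half the mass of each coordinate lies on the at most $2MN$ values of modulus at least $\ell$. So each of $0,\dots,\ell-1$ has mass at least $1/(4MN)$. The disagreement is therefore at least $(4MN)^{-\ell r}$, which proves (c).

For (b), let
$$V(z)=\prod_{a<a'}(z_{a'}-z_a),\qquad Q(z)=\sum_{i=1}^\ell\Big(\sum_{a=1}^\ell (z_a)^i-\sum_{a=0}^{\ell-1}a^i\Big)^2.$$
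On $S$, the value $V(z)$ is a nonzero integer with sign $\mathrm{sgn}(z)$. By Newton's identities, $Q$ vanishes on $S$ and is at least 1 elsewhere on $\mathbb Z^\ell$. Put $p_{r+1}=b$ and
$$p_i=\Big(1+\max_\Omega|V(z^i)p_{i+1}|\Big)\,Q(z^i)\Big(1+2\sum_az^i_a\Big)+\sigma_iV(z^i)p_{i+1}.$$
By downward induction, $F_ip_i\ge1$.

View $p_i$ as a polynomial in the signs and the entries of $X_1/N,\dots,X_r/N$. The sum $\|\cdot\|_1$ of the absolute coefficients is submultiplicative and bounds the values on $\Omega$. Also $\|z_a^i\|_1\le MN$. Therefore
$$\|p_1\|_1=O\big((MN)^{r(k+2\ell+1)}\big)=O\big(N^{r(k+2\ell+1)+1}\big)\le\frac1{4N\gamma}.$$

Since $2\ell+1\le k+1$, the degree of $p_1$ is at most $r(k+1)$. There are $O(M^{r(k+1)})\le N$ monomials of at most that degree. Let $\Phi$ list them, padded with zeros and divided by $\sqrt N$. The normalized coefficient vector of $p_1$ has margin at least $1/(\sqrt N\|p_1\|_1)\ge4\sqrt N\gamma$.

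**Step 5: the distributions, and parts (a) and (d).** All densities are taken with respect to uniform blocks and a uniform label. For a function $q$ of the blocks after $i$ and of the label, displaying only the label argument, define
$$(\Gamma_iq)(y)=2\cdot\mathbf 1\{z^i\notin S,\ y=\chi(z^i)\}+\mathbf 1\{z^i\in S\}+\sum_{s\in S}h_s^y(z^i)\big(q(\sigma_i\,\mathrm{sgn}(s)y)-1\big).$$
Write $q(y)=\bar q+y\tilde q$, so that $\bar q$ is the marginal density. Suppose $q$ is a probability density with $|\bar q-1|\le\eta$, and note that $|\tilde q|\le2$. Then $\Gamma_iq$ has the same properties:

- If $z^i\in S$, then $(\Gamma_iq)(y)=q(\sigma_i\,\mathrm{sgn}(z^i)y)$.
- If $z^i\notin S$ and $y\ne\chi(z^i)$, the value is 0, because $\chi=y$ on $I_y^\ell$.
- If $z^i\notin S$ and $y=\chi(z^i)$, the value is
$$2-(\bar q-1)\sum_sE_s^y(z^i)-\sigma_iy\tilde q\sum_s\mathrm{sgn}(s)E_s^y(z^i),$$
which lies in $[2-2\eta,2+2\eta]$ by (1).
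- The first two terms of $\Gamma_iq$ have total mass 1. The third has mean zero over $\sigma_i$ and the later blocks.

Let $q_{r+1}(y)=2\cdot\mathbf 1\{y=b\}$ and $q_i=\Gamma_iq_{i+1}$. Let $P$ have density $q_1$, and let $P^{(i)}$ have density $\Gamma_1\cdots\Gamma_i1$. The list above proves (a). By construction, $P^{(i)}$ depends only on $v_1,\dots,v_i$, and $\Gamma_11$ has marginal density 1.

The difference between the densities of $P$ and $P^{(i)}$ is
$$\sum_{s^1,\dots,s^i\in S}\Big(\prod_{a=1}^ih_{s^a}^{y_a}(z^a)\Big)\big(q_{i+1}(y_{i+1})-1\big),\qquad y_1=y,\quad y_{a+1}=\sigma_a\,\mathrm{sgn}(s^a)y_a.$$
There are $O(1)$ terms. In each, only the factor $h_{s^i}^{y_i}(X_iv_i)$ involves $X_i$ or $v_i$, and the product of the others is at most 3 in absolute value. Fix all coordinates of $(\omega,y)$ except $X_i$, apply (2), and average using Jensen's inequality. This proves (d). ∎

### A.2 Proof of Lemma 5

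We first remove $\delta$. Given a randomizer, let $\mathcal R_0$ be its output law on one fixed input. Any other output law exceeds $e^\epsilon\mathcal R_0$ by total mass at most $\delta$, and falls short of $e^{-\epsilon}\mathcal R_0$ by total mass at most $\delta$. Clip it to lie between these two measures, and then restore total mass one while staying between them. This moves it by at most $\delta$ in total variation.

So at a total cost of $n\delta\le0.01$, we may assume that each output $o$ has density $g_o(\text{input})\in[e^{-\epsilon},e^\epsilon]$ with respect to $\mathcal R_0$. In particular, $|g_o-1|\le2\epsilon$. Bounding KL divergence by $\chi^2$ divergence, any two input laws $D,D'$ satisfy
$$\mathrm{KL}(\mathcal RD\,\|\,\mathcal RD')\le e\int(\mathbb E_Dg_o-\mathbb E_{D'}g_o)^2\,d\mathcal R_0(o).\tag{3}$$

Consider an *ideal* run. Its public data come from the dilution of $\mu$, and the users of round $i$ draw from the dilution of $P^{(i)}$. Given $v$, the output is independent of $b$. If no $v_i$ is zero, Lemma 4(a) and (c) show that the errors of any classifier for the two values of $b$ sum to more than $2N^{-2\ell r}$. So the ideal run succeeds with probability at most $1/2+r2^{-8t}$.

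We bound $\mathrm{KL}(\text{ideal}\,\|\,\text{real})$ for the joint law of $(v,b)$ and the server's view, using the chain rule. In the ideal run, the history before round $i$ is independent of $v_i$, given $b$ and the other keys. The randomizers of round $i$ are determined by this history. We may therefore apply Lemma 4(d) to $(g_o-1)/(2\epsilon)$ in (3).

In case (A), each user contributes $O(\epsilon^2\rho^2e^{-t/8})$ in expectation. By Lemma 4(a), each public example contributes at most $2\rho N^{-2k}$. The total is $o(1)$.

In case (B), the public data contribute nothing. Since $\|P-P^\circ\|_1\le N^{-k}$, each user contributes $O(\epsilon^2\rho^2(e^{-t/8}+N^{-2k}))$. The total is again $o(1)$.

By Pinsker's inequality, the real run succeeds with probability at most $0.51+o(1)$. ∎

### A.3 Proof of Theorem 6

Each user's vector has norm at most $2R_i$, so its $\ell_1$ sensitivity is at most $4\sqrt dR_i$. This gives privacy.

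Call round $i$ *accurate* if $\|u_i-\mathbb E\psi_{i,w^*}\|\le\Delta_i$, and $\|\hat{\mathbb E}\psi_{i,w}-\mathbb E\psi_{i,w}\|\le\Delta_i$ for all $w\in W_{i-1}$.

**Progress in one round.** Suppose rounds $1,\dots,i$ are accurate. Then $w^*\in W_i$, and all $w,w'\in W_i$ satisfy
$$\|\mathbb E(f_w-f_{w'})G_i\|\le6\Delta_i.\tag{4}$$
Write $w-w'=A_iu$ with $\|u\|\le2d$, and take the inner product with $u$. Since $(f_w-f_{w'})\langle w-w',x\rangle=2|\langle w-w',x\rangle|\mathbf 1\{f_w\ne f_{w'}\}$, we get
$$\mathbb E\big[|\langle w-w',x\rangle|\,\mathbf 1\{f_w\ne f_{w'}\}\mathbf 1_{Z_i}\big]\le6d\Delta_i.\tag{5}$$

Fix $w\in W_i$. By (5), the continuous convex function $w'\mapsto\mathbb E[(-f_w(x)\langle w',x\rangle)_+\mathbf 1_{Z_i}]$ is at most $6d\Delta_i$ on $W_i$. The same bound therefore holds on the ellipsoid $z+A_{i+1}\mathcal B$.

If $f_w(x)\ne H_{i+1}(x)$, then $f_w(x)\langle z,x\rangle\le0$. So for each basis vector $e$, one of the two points $w'=z\pm A_{i+1}e$ has $-f_w(x)\langle w',x\rangle\ge|\langle e,A_{i+1}^\top x\rangle|$. Summing over these $2d$ points gives
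$$\mathbb E\big[\|A_{i+1}^\top x\|\,\mathbf 1\{f_w\ne H_{i+1}\}\mathbf 1_{Z_i}\big]\le12d^2\Delta_i=\frac{\alpha R_{i+1}}{8r}.$$
Consequently, for $i<r$ and all $w\in W_i$,
$$\Pr[x\in Z_i\setminus Z_{i+1},\ f_w\ne H_{i+1}]\le\frac\alpha{8r},\qquad\mathbb E\|\psi_{i+1,w}\|^2\le\alpha R_{i+1}^2.\tag{6}$$
For the first round, isotropy gives $\mathbb E\|\psi_{1,w}\|^2\le d\le\alpha R_1^2$ and $\Pr[x\notin Z_1]\le\alpha/8$.

**Sample sizes.** We use the following maximal inequality [17, Corollary 5.1]. Suppose a VC-subgraph class of dimension $D$ has $|f|\le B$ and $\mathbb Ef^2\le s^2\le B^2$. Then on $m$ samples,
$$\mathbb E\sup_f|\hat{\mathbb E}f-\mathbb Ef|=O\big(s\sqrt{D\Lambda/m}+BD\Lambda/m\big),\qquad\Lambda=\log(2B/s).$$

Condition on accurate earlier rounds, and apply this to the functions $\langle u,\psi_{i,w}\rangle$ with $\|u\|\le1$ and $w\in W_{i-1}$. Their subgraphs are Boolean combinations of three linear threshold sets in fixed feature maps, so $D=O(d)$. We may take $B=2R_i$ and $s=\sqrt\alpha R_i$. Also,
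$$\mathbb E\|u_i-\mathbb E\psi_{i,w^*}\|^2=O\big(d^2R_i^2/(n\epsilon^2)\big),\qquad R_i/\Delta_i=O\big(d^2/(\alpha\lambda)\big).$$
By Markov's inequality, all rounds are accurate with probability at least $2/3$ for suitable
$$m=O\Big(\frac{d^5\log(2/\alpha)}{\alpha\lambda^2}\Big),\qquad n=O\Big(\frac{d^6}{\epsilon^2\alpha^2\lambda^2}\Big).\tag{7}$$
Assume this event. Let $w$ be the output, and let $\mathcal E=\{f_w\ne f_{w^*}\}$.

**The case $j=1$.** Apply (6) to both $w$ and $w^*$. Together with the bound on $\Pr[x\notin Z_1]$, this gives $\Pr[\mathcal E\setminus Z_r]\le3\alpha/8$.

On $\mathcal E$ we have $|\langle w-w^*,x\rangle|\ge|\langle w^*,x\rangle|$. By anti-concentration, the latter exceeds $\alpha/(16U)$ except on mass $\alpha/8$. So (5) gives
$$\Pr[\mathcal E]\le\alpha/2+96dU\Delta_r/\alpha.$$
This equals $\alpha$ when $\lambda^r=\alpha^{3/2}/(192dU)$. Substituting in (7) gives the stated bounds.

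**The case $j=2$, $r=1$.** Take $\lambda=\alpha/(768U)$. Write $c(w)=\mathbb E[f_w(x)x\mathbf 1_{Z_1}]$ and $c_0=1/(128U)$. By (4), $\|c(w)-c(w^*)\|\le6\Delta_1\le c_0$.

For orthonormal $e,e'$ we have
$$\Pr[|\langle e,x\rangle|\le s]\le\Pr[|\langle e',x\rangle|>2]+8Us\le1/4+8Us.$$
Taking $s=1/(32U)$ shows that $\langle c(e),e\rangle=\mathbb E|\langle e,x\rangle|\mathbf 1_{Z_1}\ge c_0$ for every unit vector $e$. Hence $\langle c(w^*),w+w^*\rangle\ge2c_0-6\Delta_1\ge c_0$. Isotropy gives $\|c(w^*)\|\le1$, so $\|w+w^*\|\ge c_0$.

We may assume $w\ne w^*$. Let $u$ and $e$ be the orthonormal vectors in the directions of $w-w^*$ and $w+w^*$. On $\mathcal E$ we have $|\langle w+w^*,x\rangle|\le|\langle w-w^*,x\rangle|$, and therefore $|\langle e,x\rangle|\le2|\langle u,x\rangle|/c_0$.

Thus $\mathcal E\cap\{|\langle u,x\rangle|\le s\}$ projects into a rectangle of area $8s^2/c_0$. For $s=\sqrt\alpha/(64U)$ its mass is at most $\alpha/4$. Finally, $2\,\mathbb E|\langle u,x\rangle|\mathbf 1_{\mathcal E\cap Z_1}=\langle u,c(w)-c(w^*)\rangle\le6\Delta_1$, so
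$$\Pr[\mathcal E]\le\alpha/8+\alpha/4+3\Delta_1/s<\alpha.$$
Substituting $\lambda$ in (7) completes the proof. ∎
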